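# $Q^\star$ Approximation with Inexact Importance Weights: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study batch reinforcement learning when $Q^\star$ is realizable and the marginalized importance weights are modeled only up to a factor $K$. The MABO algorithm of Xie and Jiang is inconsistent already at $K=1/\gamma$. We show that its bias can be removed for every finite $K$, and we determine the cost. Up to logarithms, the minimax performance loss is $n^{-1/(p\max\{2,p\})}$, where $p>1$ is determined by setting a generalized Kantorovich constant equal to $1/\gamma$. The optimal return can be estimated at the minimax rate $n^{-1/\max\{2,p\}}$, which is $n^{-1/2}$ exactly when the relative error of the weights is at most $\sqrt{1-\gamma}$. One algorithm attains both rates without knowing $K$.

## 1 Introduction

Realizability of $Q^\star$ and data coverage do not suffice for batch reinforcement learning (RL) [Foster et al., 2022]. The MABO algorithm [Xie and Jiang, 2020] succeeds by adding a class $\mathcal W$ that models the importance weights of the greedy policies. These weights depend on both the unknown dynamics and the unknown data distribution, so any model of them is likely to be somewhat wrong. This raises three questions.

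**(A) Bias from Inexact Weights.** The approximation error of $\mathcal W$ enters MABO's guarantee as a term that does not shrink with more data. Yet the weights only serve to test the Bellman equation, and $Q^\star$ passes that test under any weights. *If the weights are correct up to a constant factor, is any bias necessary?*

**(B) Required Accuracy.** The same error is multiplied by $1/(1-\gamma)$, which suggests that the relative error of the weights must be well below $1-\gamma$. *How accurate must the weights really be?*

**(C) Control versus Estimation.** With exact weights, one can learn a policy and estimate the optimal return at the same rate. *Does this remain true with inexact weights?*

We answer these questions with upper and lower bounds whose exponents match (Table 1). No bias is necessary. Estimation keeps its parametric rate up to relative error $\sqrt{1-\gamma}$ and no further. Control is polynomially harder than estimation for every $K>1$. The upper bounds come from a nonlinear telescoping inequality (Section 4), applied to a variant of MABO that restricts each weight to the level sets of differences between candidates (Section 5).

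| Relative error $\frac{K-1}{K+1}$ | MABO | Minimax performance loss | Minimax error for $J(\pi^\star)$ |
|---|---|---|---|
| $0$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| in $(0,\sqrt{1-\gamma}\,]$, so $1<p\le2$ | inconsistent if $K\ge1/\gamma$ | $n^{-1/(2p)}$ | $n^{-1/2}$ |
| above $\sqrt{1-\gamma}$, so $p>2$ | inconsistent | $n^{-1/p^2}$ | $n^{-1/p}$ |

*Table 1: Rates in $n$, up to logarithms. The last two rows are new.*

## 2 Preliminaries

### 2.1 Markov Decision Processes

Consider an MDP $(\mathcal S,\mathcal A,P,R,\gamma,d_0)$ with finite but arbitrarily large state and action spaces, and $\gamma\in[1/2,1)$. Rewards lie in $[0,1-\gamma]$, so values lie in $[0,1]$.

Write $V_Q(s)=\max_aQ(s,a)$, and let $\pi_Q$ be the greedy policy under a fixed tie-breaking rule. The operator $(\mathcal TQ)(s,a)=R(s,a)+\gamma\mathbb E[V_Q(s')\mid s,a]$ has fixed point $Q^\star$. Set $V^\star=V_{Q^\star}$ and $\pi^\star=\pi_{Q^\star}$.

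Policies are stationary and may be stochastic. Let $J(\pi)$ be the expected return and $d_\pi$ the normalized discounted occupancy. We use the flow equation and the performance difference lemma [Kakade and Langford, 2002]: for all $f:\mathcal S\to\mathbb R$,

$$\mathbb E_{d_\pi}[f(s)-\gamma f(s')]=(1-\gamma)\mathbb E_{d_0}[f],\qquad \mathbb E_{d_\pi}[V^\star-Q^\star]=(1-\gamma)\big(J(\pi^\star)-J(\pi)\big).\tag{1}$$

### 2.2 Batch Value-Function Approximation

**Setup.** The dataset $\mathcal D$ has $n\ge3$ i.i.d. tuples $(s,a,r,s')$, with $(s,a)$ drawn from an unknown, fully supported $\mu$. The learner has finite classes $\mathcal Q\subset[0,1]^{\mathcal S\times\mathcal A}$ and $\mathcal W\subset[0,B]^{\mathcal S\times\mathcal A}$, with $B\ge1$. We assume $Q^\star\in\mathcal Q$ throughout. Let $\Pi_{\mathcal Q}=\{\pi_Q:Q\in\mathcal Q\}$ and $w_\pi=d_\pi/\mu$. MABO minimizes $\max_{w\in\mathcal W}|\mathcal L_{\mathcal D}(Q,w)|$ over $\mathcal Q$, where

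$$\mathcal L_{\mathcal D}(Q,w)=\mathbb E_{\mathcal D}\big[w(s,a)\,(r+\gamma V_Q(s')-Q(s,a))\big].$$

The population version is $\mathcal L_\mu(Q,w)=\mathbb E_\mu[w\cdot(\mathcal TQ-Q)]$.

**Inexact Weights.** For $K\ge1$, define

$$\varepsilon_K=\max_{\pi\in\Pi_{\mathcal Q}}\ \min_{w\in\operatorname{conv}(\mathcal W)}\ \mathbb E_\mu\big[(w_\pi-w)_++(w-Kw_\pi)_+\big].$$

Thus $\varepsilon_1$ is the usual $L_1$ approximation error, while $\varepsilon_K=0$ asks only for some $w$ with $w_\pi\le w\le Kw_\pi$. After rescaling $\mathcal W$, a relative error of $\pm\eta$ corresponds to $K=(1+\eta)/(1-\eta)$.

**Additional Notations.** The symbol $\lesssim$ hides absolute constants, and $p\vee2=\max\{p,2\}$. We write $\mathbb E_\nu$ for the integral against $\nu$ even when $\nu$ is not normalized.

### 2.3 The Critical Exponent

For $K>1$ and $b\notin[0,1]$, the generalized Kantorovich constant is

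$$\kappa_b=\max_\rho\frac{\mathbb E[\rho^b]}{(\mathbb E\rho)^b}=\frac{K^b-K}{(b-1)(K-1)}\left(\frac{b-1}{b}\cdot\frac{K^b-1}{K^b-K}\right)^b,$$

where $\rho$ ranges over random variables in $[1,K]$ [see Furuta et al., 2005]. Define $q_\star>1$ and $p=p(\gamma,K)$ by

$$\kappa_{q_\star}=\frac1\gamma,\qquad \frac1p+\frac1{q_\star}=1.\tag{2}$$

**Lemma 1.**

1. The maximum defining $\kappa_b$ is attained by a law on $\{1,K\}$, and $\kappa_b=\kappa_{1-b}$. The line through $(1,1)$ and $(K,K^b)$ lies below $\kappa_by^b$ for all $y>0$.
2. The map $q\mapsto\ln\kappa_q$ is convex and increases from $0$ to $\infty$ on $(1,\infty)$, so (2) has a unique solution.
3. $p\le2$ if and only if $\frac{K-1}{K+1}\le\sqrt{1-\gamma}$.
4. $\frac{(p-1)^2}{p}\le\frac{\ln^2K}{8\ln(1/\gamma)}$. Also $p-1\ge\frac{c_K}{\ln(1/\gamma)}$ for some $c_K>0$ depending only on $K$.

Full proofs of all results are in the appendices.

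## 3 Related Work

**Weights as Test Functions.** MABO and its evaluation counterpart MQL [Uehara et al., 2020] use importance weights to test the Bellman equation. Zanette and Wainwright [2022] study general self-normalized tests, including differences of candidate value functions. BVFT [Xie and Jiang, 2021] tests on partitions generated by pairs of candidates. It needs no weights, but assumes a stronger form of coverage that bounds every transition density. Our algorithm combines these ideas, and the new part is its guarantee.

**Estimated Weights.** The closest results are due to van der Laan and Kallus [2025, 2026], who study occupancy-weighted fitted Q-evaluation with convex classes. Under value realizability, they obtain a policy-value error that is second order in the weight error. They also obtain higher-order dependence under an interpolation inequality between the sup and $L_2$ norms. Those bounds concern a fixed policy and retain a term in the weight error. We treat control with arbitrary finite classes, and we remove the bias for any bounded multiplicative error.

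**Stability under Reweighting.** Our telescoping argument descends from the on-policy $L_2$ contraction of Tsitsiklis and Van Roy [1997]. Kolter [2011] studies which off-policy distributions preserve that contraction. Multiplicative uncertainty about weights is standard in sensitivity analysis [Tan, 2006]. The first bound in Lemma 1(4) is the bounded-range inequality from differential privacy [Cesar and Rogers, 2021].

**Lower Bounds.** Foster et al. [2022], Jia et al. [2024] and Xi and Xie [2026] hide state types behind many observations, so that the learner sees only aggregated dynamics. Jia et al. show that aggregation can worsen coverage exponentially in the horizon. We borrow this device and identify the extremal dynamics for each $K$.

## 4 Nonlinear Telescoping

Xie and Jiang [2020] bound the performance loss by average Bellman errors under $d_{\pi_Q}$ and $d_{\pi^\star}$. Their proof telescopes the value function along the flow equation, which fails once the occupancy is distorted. We telescope a convex function of the difference between two candidates, and use its curvature to absorb the distortion.

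Fix $K>1$, $q\in(1,q_\star]$ and $\tau\in(0,1]$. Let $G(y)=\tau(y^q+y^{1-q})$ for $y>0$. The slope of its chord over $[y,Ky]$ is

$$\frac{\tau}{K-1}\Big((K^q-1)y^{q-1}-(1-K^{1-q})y^{-q}\Big),$$

which increases continuously from $-\infty$ to $\infty$. Let $\psi(u)$ be the value of $y$ at which this slope equals $u$. Then $\psi$ is positive and increasing.

**Theorem 2 (Nonlinear telescoping).** *Let $Q,Q'\in[0,1]^{\mathcal S\times\mathcal A}$, and let $\nu$ be a measure with $d_{\pi_Q}\le\nu\le Kd_{\pi_Q}$. Write $\Psi=\psi(Q-Q')$, $\Delta=(Q-\mathcal TQ)-(Q'-\mathcal TQ')$ and $\sigma=1-\gamma\kappa_q\ge0$. Then*

$$\frac{q-1}{q+1}\,\tau^{1/q}\,\mathbb E_{d_{\pi_Q}}[V_{Q'}-Q']+(1-\gamma)\big(\mathbb E_{d_0}[V_Q-V_{Q'}]-4\tau\big)\le\mathbb E_\nu[\Psi\Delta]-\sigma\tau\,\mathbb E_\nu[\Psi^q].$$

*Proof Sketch.* Both powers in $G$ have the same Kantorovich constant, so every chord of $G$ over an interval $[y,Ky]$ lies below $\kappa_qG$. For the convex conjugate $\Phi$ of $\kappa_qG$, this gives $\rho\,\psi(u)(u-\gamma x)\ge\Phi(u)-\gamma\Phi(x)$ for all $\rho\in[1,K]$. The right side does not involve the distortion $\rho$, and it telescopes under the true occupancy. ∎

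With $Q'=Q^\star$, the first term is a multiple of the performance loss, and $\Delta$ is the Bellman error of $Q$. The last term will absorb the sampling noise.

## 5 Sliced MABO

Call a set $\{(s,a):Q_1(s,a)-Q_2(s,a)>t\}$, with $Q_1,Q_2\in\mathcal Q$ and $t\in\mathbb R$, a *slice*. Let $\mathcal V=\{w\mathbf 1_U:w\in\mathcal W,\ U\text{ a slice}\}$. Given $\delta\in(0,1)$, the algorithm outputs

$$\widehat Q=\operatorname*{argmin}_{Q\in\mathcal Q}\ \max_{v\in\mathcal V}\ \frac{|\mathcal L_{\mathcal D}(Q,v)|}{\sqrt{\mathbb E_{\mathcal D}[v]+\zeta}},\qquad \zeta=\frac{B\ln(n|\mathcal Q||\mathcal W|/\delta)}{n}.\tag{3}$$

It does not use $K$, and its output is unchanged if $\mathcal W$ and $B$ are rescaled together.

**Theorem 3 (Error bound of Sliced MABO).** *With probability at least $1-\delta$, simultaneously for all $K>1$,*

$$J(\pi^\star)-J(\pi_{\widehat Q})\lesssim p^2\,\tau_K^{1/p},\qquad \big|\mathbb E_{d_0}[V_{\widehat Q}]-J(\pi^\star)\big|\lesssim p\,\tau_K,$$

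*where $p=p(\gamma,K)$ and*

$$\tau_K=\left(\frac{K\zeta\ln^2n}{(1-\gamma)^2}\right)^{\frac1{p\vee2}}+\left(\frac{\varepsilon_K}{1-\gamma}\right)^{\frac1p}.$$

### 5.1 Error Terms and Horizon Dependence

As $K\downarrow1$ we have $p\to1$, and the bound becomes $(\sqrt\zeta\ln n+\varepsilon_1)/(1-\gamma)$. This is the linear-in-horizon form of MABO's guarantee. If $\varepsilon_K=0$ for any finite $K$, both errors vanish as $n$ grows, with no dependence on $|\mathcal S|$.

For example, take $\gamma=0.99$. A relative error of about $0.5\%$ can make MABO inconsistent (Proposition 6), whereas Sliced MABO has loss $O(n^{-0.48})$. At $10\%$, its loss is $\widetilde O(n^{-1/4})$ and it still estimates the optimal return at rate $\widetilde O(n^{-1/2})$.

For fixed $K>1$, Lemma 1(4) gives $p=\Theta(1/(1-\gamma))$. Reaching loss $\epsilon$ then takes $(1/\epsilon)^{\Theta(1/(1-\gamma)^2)}$ samples as $\epsilon\to0$, so the squared horizon appears in the exponent. Section 6 shows that this is unavoidable.

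### 5.2 Weights That Are Accurate Only on Average

Since $K$ can be chosen in the analysis, the theorem also applies without any pointwise assumption. Let

$$\varepsilon_{\rm H}=\max_{\pi\in\Pi_{\mathcal Q}}\ \min_{w\in\operatorname{conv}(\mathcal W)}\ \mathbb E_\mu\big[(\sqrt w-\sqrt{w_\pi})^2\big]^{1/2}$$

be the approximation error in Hellinger distance.

**Corollary 4 (Second-order bias).** *On the event of Theorem 3,*

$$J(\pi^\star)-J(\pi_{\widehat Q})\lesssim\left(\frac{\sqrt\zeta}{1-\gamma}+\frac{\varepsilon_{\rm H}^2}{(1-\gamma)^{3/2}}\right)\ln n.$$

In these terms, MABO's guarantee has bias $O(\varepsilon_{\rm H}/(1-\gamma))$. Sliced MABO learns a policy at rate $\widetilde O(n^{-1/2})$ from weights that are only $n^{-1/4}$-accurate.

### 5.3 Proof Sketch

Because $\psi$ is increasing, $\psi(\widehat Q-Q^\star)$ is a nonnegative combination of indicators of slices. The objective (3) therefore controls the right side of Theorem 2 for all $K$, $q$ and $\tau$ at once. We apply that theorem to $(\widehat Q,Q^\star)$ and to $(Q^\star,\widehat Q)$ and add, which cancels the initial-state terms. For $\tau\approx\tau_K$ and $q\approx q_\star$, this shows that $\tau^{1/q}$ times the loss is of order $\tau$.

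## 6 A Matching Lower Bound

**Theorem 5.** *Fix $\gamma\in[1/2,1)$ and $K>1$. There is $c=c(\gamma,K)>0$ such that the following holds for all $n$ and all $\varepsilon\in[0,1]$. For every learner that is given $(\mathcal D,\mathcal Q,\mathcal W,R,d_0)$ and outputs a policy $\widehat\pi$, not necessarily in $\Pi_{\mathcal Q}$, there is an instance with*

$$|\mathcal A|=|\mathcal Q|=2,\qquad Q^\star\in\mathcal Q,\qquad|\mathcal W|\le4,\qquad B=8K,\qquad\varepsilon_K\le\varepsilon$$

*on which, with probability at least $1/4$,*

$$J(\pi^\star)-J(\widehat\pi)\ge c\,\big(n^{-1/(p\vee2)}+\varepsilon^{1/p}\big)^{1/p}.$$

*Likewise, every estimator of $J(\pi^\star)$ has error at least $c\,(n^{-1/(p\vee2)}+\varepsilon^{1/p})$ with probability at least $1/4$ on some such instance.*

So the exponents of both $n$ and $\varepsilon_K$ in Theorem 3 are optimal. Actions have no effect in the instances for the second claim, which therefore also covers off-policy evaluation.

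*Proof Sketch.* The difference between the two candidates follows a multiplicative random walk. After discounting, this walk is a martingale under the aggregated data distribution, so its steps reveal no Bellman error. The true dynamics tilt each step within a factor $K$, and we use two extremal tilts.

The *concealer* tilts downward. An initial difference $x_0$ then becomes visible only on a set of occupancy $O(x_0^p)$. The *amplifier* tilts upward. A difference $x_0$ then grows to constant size with discounted probability $\Omega(x_0^{1/p})$, at which point the agent must bet on one candidate. The concealer hides $x_0=n^{-1/p}$, ordinary noise hides $x_0=n^{-1/2}$, and the amplifier converts the larger of these into a loss of $x_0^{1/p}$. ∎

## 7 Further Comparisons and Discussions

### 7.1 MABO Itself Is Inconsistent

**Proposition 6.** *For each $\gamma$ there is a four-state instance with $Q^\star\in\mathcal Q$ and $\varepsilon_{1/\gamma}=0$ on which MABO has performance loss $\gamma/12$ with a probability that tends to a positive limit as $n\to\infty$.*

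The bias in MABO's guarantee therefore cannot be removed by a better analysis.

### 7.2 Why Control Is Slower

Weights for $\Pi_{\mathcal Q}$ need not cover what $\pi^\star$ would do from states that only another greedy policy reaches. The amplifier exploits this. If $\mathcal W$ also models those restarts, the same algorithm learns a policy at the estimation rate.

**Proposition 7.** *Suppose $K>1$ and $\varepsilon_K=0$. For each $\pi\in\Pi_{\mathcal Q}$, let $d'_\pi$ be the occupancy of $\pi^\star$ started from the state marginal of $d_\pi$, and suppose some $w\in\operatorname{conv}(\mathcal W)$ satisfies $d'_\pi\le w\mu\le Kd'_\pi$. Then on the event of Theorem 3, the performance loss is at most $C(\gamma,K)\,\tau_K\ln n$.*

### 7.3 Limitations

The lower bound matches the exponents, but not the prefactors in $\gamma$, $K$, $B$ and the class sizes. The algorithm enumerates its classes, and we assume exact realizability of $Q^\star$. Finally, $\varepsilon_K$ measures $L_1$ distance from a convex hull. Xie and Jiang [2020] use a weaker metric and allow signed combinations, so their approximation error can be smaller than $\varepsilon_1$.

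## 8 Conclusions

When $Q^\star$ is realizable, bounded multiplicative errors in the importance weights slow learning but need not bias it. The equation $\kappa_q=1/\gamma$ determines by how much. Its root $q_\star$ governs how large a value error can stay hidden, and its other root $1-q_\star$ governs how much that error can cost a policy.

# Appendix

Throughout, $h=1-\gamma$ and $\bar\rho=\rho/\mathbb E\rho$.

## A Detailed Proofs

### Proof of Lemma 1

Let $\mathrm{ch}_b$ be the line in claim 1. By convexity, $\mathbb E\rho^b\le\mathrm{ch}_b(\mathbb E\rho)$, with equality for laws on $\{1,K\}$. Hence $\kappa_b=\max_{y\in[1,K]}\mathrm{ch}_b(y)/y^b>1$. Outside $[1,K]$, convexity gives $\mathrm{ch}_b(y)\le y^b$.

For the symmetry, tilt the law of $\rho$ by $\bar\rho$. Under the tilted law, $K/\rho$ lies in $[1,K]$, and dividing it by its mean gives $1/\bar\rho$. The tilted $(1-b)$-th moment of $1/\bar\rho$ is $\mathbb E\bar\rho^{\,b}$. So $\kappa_{1-b}\ge\kappa_b$, and exchanging $b$ with $1-b$ gives equality.

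Next, $\Lambda_\rho(q)=\ln\mathbb E\bar\rho^{\,q}$ is convex and vanishes at $0$ and $1$. Its second derivative is a variance of $\ln\rho$ under a tilted law, hence at most $\frac14\ln^2K$. Therefore $\ln\kappa_q=\max_\rho\Lambda_\rho(q)$ is convex, and for $q>1$,

$$0<\ln\kappa_q\le\tfrac18q(q-1)\ln^2K.$$

This proves claim 2. Claim 3 follows from $\kappa_2=(K+1)^2/(4K)$, since $p\le2$ is equivalent to $\kappa_2\le1/\gamma$.

The first bound of claim 4 follows from the display and $q_\star(q_\star-1)=p/(p-1)^2$. For the second, take $\rho$ uniform on $\{1,K\}$ and $c_K=\Lambda_\rho'(1)>0$. Convexity gives $\ln(1/\gamma)\ge(q_\star-1)c_K=c_K/(p-1)$. ∎

### Proof of Theorem 2

Let $\kappa=\kappa_q\in[1,2]$ and $\Phi(x)=\sup_{z>0}\{xz-\kappa G(z)\}$. The function $\Phi$ is finite, convex and differentiable, and $\Phi'(x)$ is the maximizing $z$.

**A pointwise inequality.** Fix $u$, and write the chord of $G$ over $[\psi(u),K\psi(u)]$ as $z\mapsto uz-m$. Apply Lemma 1(1), after rescaling, to each of the two powers in $G$. This gives $uz-m\le\kappa G(z)$ for all $z>0$, so $\Phi(u)\le m$.

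For $z\in[\psi(u),K\psi(u)]$ the chord lies above $G$, so $uz\ge\Phi(u)+G(z)$. Also $xz\le\Phi(x)+\kappa G(z)$ for every $x$. Taking $z=\rho\psi(u)$ with $\rho\in[1,K]$, and using $G(z)\ge\tau\psi(u)^q$, we obtain

$$\rho\,\psi(u)(u-\gamma x)\ge\Phi(u)-\gamma\Phi(x)+\sigma\tau\,\psi(u)^q.\tag{4}$$

**Two bounds on $\Phi$.** Choosing $z=1$ gives $\Phi(x)\ge x-4\tau$. Next, $z_0=\Phi'(-1)$ solves $\kappa G'(z_0)=-1$. Since $G'(1)=\tau>0$, we have $z_0<1$, and so

$$(q-1)z_0^{-q}=\frac1{\kappa\tau}+qz_0^{q-1}\le\frac{q+1}{\tau}.$$

Hence $\Phi'\ge z_0\ge\frac{q-1}{q+1}\tau^{1/q}$ on $[-1,\infty)$.

**Telescoping.** Let $d=d_{\pi_Q}$, $u=Q-Q'$ and $x=V_Q-V_{Q'}$. Then $\Delta(s,a)=u(s,a)-\gamma\mathbb E[x(s')\mid s,a]$. Apply (4) to $u(s,a)$ and $x(s')$ with $\rho=\nu/d$, and average over $(s,a)\sim d$ and $s'\sim P(\cdot\mid s,a)$. By (1),

$$\mathbb E_\nu[\Psi\Delta]-\sigma\tau\mathbb E_\nu[\Psi^q]\ge\mathbb E_d\big[\Phi(u(s,a))-\Phi(x(s))\big]+h\,\mathbb E_{d_0}[\Phi(x)].$$

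On the support of $d$ we have $Q(s,a)=V_Q(s)$, so $u-x=V_{Q'}-Q'\ge0$. Also $x\ge-1$. The two bounds on $\Phi$ finish the proof. ∎

### A Deviation Bound

**Lemma 8.** *With probability at least $1-\delta$, the following holds. Let $\nu=\tilde w\mu$, where $\tilde w\ge0$ and $\mathbb E_\mu|\tilde w-w|\le\varepsilon$ for some $w\in\operatorname{conv}(\mathcal W)$. Then every slice $U$ satisfies*

$$\big|\mathbb E_\nu[\mathbf 1_U(\widehat Q-\mathcal T\widehat Q)]\big|\lesssim\sqrt{\zeta\,\nu(U)}+\zeta+\varepsilon.$$

*Proof.* We first show that, with probability at least $1-\delta$, all $Q\in\mathcal Q$ and $v\in\mathcal V$ satisfy

$$|\mathcal L_{\mathcal D}(Q,v)-\mathcal L_\mu(Q,v)|+|\mathbb E_{\mathcal D}v-\mathbb E_\mu v|\lesssim\sqrt{\zeta(\mathbb E_\mu v+\zeta)}.\tag{5}$$

For a fixed $v$ with values in $[0,B]$, the summands are bounded by $B$ and have second moment at most $B\,\mathbb E_\mu v$. Bernstein's inequality and a union bound thus give (5) for any fixed collection of $O(n|\mathcal Q|^2|\mathcal W|)$ such functions.

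For fixed $(w,Q_1,Q_2)$, the slices are nested. Divide them into at most $n+1$ groups according to $\lfloor n\mathbb E_\mu[w\mathbf 1_U]/B\rfloor$. For each group, with smallest member $U^-$ and largest member $U^+$, put $w\mathbf 1_{U^-}$ and $w\mathbf 1_{U^+\setminus U^-}$ in the collection. The second function has mean at most $\zeta$, hence empirical mean $O(\zeta)$. Replacing any $U$ in the group by $U^-$ therefore changes the left side of (5) by $O(\zeta)$. This proves (5).

By (5), $\mathbb E_{\mathcal D}v+\zeta$ and $\mathbb E_\mu v+\zeta$ agree up to absolute constants. Since $\mathcal L_\mu(Q^\star,\cdot)=0$, the objective (3) is $O(\sqrt\zeta)$ at $Q^\star$, and so also at $\widehat Q$. Using (5) again,

$$|\mathcal L_\mu(\widehat Q,w\mathbf 1_U)|\lesssim\sqrt{\zeta(\mathbb E_\mu[w\mathbf 1_U]+\zeta)}\qquad\text{for all }w\in\mathcal W.$$

The left side is convex in $w$ and the right side is concave, so the bound extends to $\operatorname{conv}(\mathcal W)$. Replacing $w$ by $\tilde w$ changes both $\mathcal L_\mu(\widehat Q,w\mathbf 1_U)$ and $\mathbb E_\mu[w\mathbf 1_U]$ by at most $\varepsilon$. Finally, $\sqrt{\zeta\varepsilon}\le\zeta+\varepsilon$. ∎

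### Proof of Theorem 3

Work on the event of Lemma 8, which does not depend on $K$. Let $\alpha=K\zeta\ln^2n/h^2\ge1/n$ and $\beta=\varepsilon_K/h$. We may assume $\tau_K\le1$, since otherwise the claims are trivial.

**Parameters.** Set

$$\omega=\frac1{2\ln n},\qquad q=1+(1-\omega)(q_\star-1),\qquad\bar p=\frac q{q-1},\qquad\tau=\max\big\{\alpha^{1/(\bar p\vee2)},\ \beta^{1/\bar p}\big\}.$$

Convexity of $\ln\kappa_q$ gives $\sigma\ge1-\gamma^\omega\ge\omega h$. We also have $p\le\bar p\le p/(1-\omega)\le2p$. Since $\tau$ and $\tau_K$ lie in $[1/n,1]$ and $n^\omega=\sqrt e$,

$$\tau\le\tau_K^{1-\omega}\lesssim\tau_K,\qquad\tau^{1/\bar p}\le\tau^{(1-\omega)/p}\lesssim\tau_K^{1/p}.\tag{6}$$

**The right side of Theorem 2.** Let $(Q,Q')$ be either $(\widehat Q,Q^\star)$ or $(Q^\star,\widehat Q)$, so that $\Delta=\pm(\widehat Q-\mathcal T\widehat Q)$. Take the minimizing $w$ for $\pi_Q$ in the definition of $\varepsilon_K$, and clip it pointwise to $[w_{\pi_Q},Kw_{\pi_Q}]$ to obtain $\tilde w$. Then $\nu=\tilde w\mu$ satisfies the hypotheses of Theorem 2, and those of Lemma 8 with $\varepsilon=\varepsilon_K$.

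If $u\le1$ and $y=\psi(u)\ge1$, then $1\ge u\ge G'(y)\ge\tau y^{q-1}$. Hence $\Psi\le Y:=\tau^{1-\bar p}$. Each set $\{\Psi>y\}$ is a slice, so integrating Lemma 8 over $y$ gives

$$\mathbb E_\nu[\Psi\Delta]\lesssim\int_0^Y\sqrt{\zeta\,\nu(\Psi>y)}\,dy+(\zeta+\varepsilon_K)Y\le\sqrt{K\zeta}+\sqrt{\zeta I\,\mathbb E_\nu[\Psi^q]}+(\zeta+\varepsilon_K)Y.$$

On $[0,1]$ we used that $\nu$ has mass at most $K$. On $[1,Y]$ we used Cauchy–Schwarz, with $\int_1^Y y^{q-1}\nu(\Psi>y)\,dy\le\mathbb E_\nu[\Psi^q]$ and

$$I:=\int_1^Yy^{1-q}dy\le\max\{1,Y^{2-q}\}\ln Y\le\bar p\,\tau^{2-(\bar p\vee2)}\ln n.$$

By the AM–GM inequality,

$$\mathbb E_\nu[\Psi\Delta]-\tfrac12\sigma\tau\mathbb E_\nu[\Psi^q]\lesssim\sqrt{K\zeta}+\frac{\zeta I}{\sigma\tau}+(\zeta+\varepsilon_K)Y\lesssim p\,h\,\tau.\tag{7}$$

For the last step, the three terms are at most $h\sqrt\alpha$, $2\bar ph\alpha\tau^{1-(\bar p\vee2)}$ and $h(\alpha+\beta)\tau^{1-\bar p}$, and we have $\alpha\le\tau^{\bar p\vee2}$ and $\beta\le\tau^{\bar p}$.

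**Conclusion.** Let $Z=\mathbb E_{d_0}[V_{\widehat Q}]-J(\pi^\star)$. Apply Theorem 2 to $(\widehat Q,Q^\star)$, use (1) and (7), and divide by $h$. For an absolute constant $C$,

$$\frac{\tau^{1/q}}{2\bar p-1}\big(J(\pi^\star)-J(\pi_{\widehat Q})\big)+Z+\frac{\omega\tau}2\,\mathbb E_\nu\big[\psi(\widehat Q-Q^\star)^q\big]\le Cp\tau.\tag{8}$$

Applying it to $(Q^\star,\widehat Q)$ and dropping nonnegative terms gives

$$-Z\le Cp\tau.\tag{9}$$

Thus $|Z|\le Cp\tau$. Adding (8) and (9) bounds the performance loss by $O(p^2\tau^{1-1/q})=O(p^2\tau^{1/\bar p})$. Now apply (6). ∎

### Proof of Corollary 4

Let $\eta=\sqrt h/\ln n\le1$ and $K=e^{4\eta}$. Rescale $\mathcal W$ and $B$ by $e^{2\eta}$, which leaves $\widehat Q$ unchanged.

For an original weight $w$, the integrand defining $\varepsilon_K$ vanishes wherever $e^{-2\eta}w_\pi\le w\le e^{2\eta}w_\pi$. Elsewhere it is at most

$$e^{2\eta}|w-w_\pi|\le e^{2\eta}\coth(\eta/2)\,(\sqrt w-\sqrt{w_\pi})^2.$$

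Hence $\varepsilon_K\lesssim\varepsilon_{\rm H}^2/\eta$. Lemma 1(4) gives $p-1\lesssim1/\ln n$.

Let $m=\sqrt\alpha+\beta\ge1/n$. If $m>1$, the loss is trivially at most $m$. Otherwise $\tau_K\le2m^{1/p}$, so $p^2\tau_K^{1/p}\lesssim m^{1/p^2}\lesssim m$. Substituting for $\alpha$ and $\beta$ gives the claim. ∎

### Proof of Proposition 7

Keep the notation of the proof of Theorem 3, and let $d=d_{\pi_{\widehat Q}}$. By (1),

$$h\big(J(\pi^\star)-J(\pi_{\widehat Q})\big)=\mathbb E_d[V^\star-V_{\widehat Q}]+\mathbb E_d[\widehat Q-Q^\star].$$

Lemma 8 does not involve $d_0$. The derivation of (9) therefore applies with $d_0$ replaced by the state marginal of $d$, and it bounds the first term by $Cp\tau$.

For the second term, (8), (9) and $d\le\nu$ give $\mathbb E_d[\psi(\widehat Q-Q^\star)^q]\lesssim p\ln n$. Every $u$ satisfies $u\le G'(K\psi(u))\le\tau qK^{q-1}(1+\psi(u)^q)$. Since $q\le q_\star$, the second term is at most $C(\gamma,K)\tau\ln n$. Apply (6). ∎

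## B The Hard Instances (Theorem 5)

In this appendix, constants may depend on $\gamma$ and $K$. We use rewards in $\{0,1\}$. Multiplying rewards and values by $h$ restores the normalization and changes only the constants.

### Step 1: Two random walks

For $b\in\{q_\star,1-q_\star\}$, let $\lambda$ be a law on $\{1,K\}$ attaining $\kappa_b=1/\gamma$. Both atoms have positive mass because $\kappa_b>1$. For $\rho\sim\lambda$, put $X=\bar\rho^{\,b-1}$ and $\theta=b/(b-1)$. Then

$$\gamma\,\mathbb E[\bar\rho X]=1,\qquad\gamma\,\mathbb E[X^\theta]=1.\tag{10}$$

The *concealer* has $b=q_\star$ and $\theta=p$. The *amplifier* has $b=1-q_\star$ and $\theta=1/p$.

Let $L$ be four times the largest of $1/\gamma$ and the values of $X$ in either walk. From level $x$, the walk draws $\rho\sim\lambda$. With probability $1-Lx$ it moves to $xX$. Otherwise it takes a *neutral step* to $x/\gamma$.

The walk starts at $x_0\in(0,\bar x)$, where $\bar x\le1/(4L)$ is a small constant. It stops at the first time $T$ at which $x_T\ge\bar x$ or $\gamma^T\le x_0^p/4$. All levels are at most $1/16$, and the possible histories form a finite tree. We claim that

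$$\mathbb E[\gamma^T]\le Cx_0^\theta,\qquad\mathbb E[\gamma^Tx_T]\ge c\,x_0^\theta.\tag{11}$$

To see this, let $g_\pm(x)=x^\theta(1\pm\sqrt x)$. By (10), one step from $x$ to $x'$ satisfies

$$\gamma\,\mathbb E[g_\pm(x')]-g_\pm(x)=x^\theta\Big(\pm\big(\gamma\mathbb E[X^{\theta+1/2}]-1\big)\sqrt x+O(x)\Big).$$

Jensen's inequality gives $\gamma\mathbb E[X^{\theta+1/2}]\ge\gamma^{-1/(2\theta)}>1$. So for small enough $\bar x$, the process $\gamma^tg_+(x_t)$ is a submartingale and $\gamma^tg_-(x_t)$ is a supermartingale up to time $T$. Optional stopping yields

$$\tfrac45x_0^\theta\le\mathbb E[\gamma^Tx_T^\theta]\le\tfrac43x_0^\theta.$$

Every path has either $\bar x\le x_T\le1$ or $\gamma^T\le x_0^\theta/4$, and (11) follows.

With a small constant $c_0$, we use one of three settings:

- **(I)** $p\le2$ and $x_0=c_0n^{-1/2}$. Here the concealer is replaced by a single leaf of level $x_0$.
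- **(II)** $p>2$ and $x_0=c_0n^{-1/p}$.
- **(III)** $\varepsilon>0$ and $x_0=c_0\varepsilon^{1/p}$.

Choose the applicable setting with the largest $x_0$. It suffices to force a loss of $\Omega(x_0^{1/p})$ and an estimation error of $\Omega(x_0)$.

### Step 2: Two MDPs

The *nodes* are a root, an absorbing sink, and the nodes of two amplifier trees $A_1,A_2$ and two concealer trees $C_1,C_2$. A state consists of a node $\ell$ and a coin $\xi\in\{0,1\}$, and its reward is $\xi$. At internal tree nodes, the state also includes a type $\rho\sim\lambda$ and a uniform index $k\in[N]$, both drawn afresh on entry. The initial state is the root with $\xi=0$.

The node dynamics are the same in $M_1$ and $M_2$:

- At the root, action $j\in\{1,2\}$ leads to the top of $A_j$ or of $C_j$, each with probability $1/2$.
- At an internal node, either action takes one step of the walk, using the current type.
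- Every leaf leads to the sink. At amplifier leaves, we call the two actions *safe* and *risky*.

For $i\in\{1,2\}$, let $e_i$ equal $0$ on $A_i$, $1$ on $A_{3-i}$, $1$ on $C_i$, and $-1$ on $C_{3-i}$. At a tree node of level $x$, set $f_i(\ell,a)=e_ix$, except at amplifier leaves, where

$$f_i(\ell,\text{safe})=0,\qquad f_i(\ell,\text{risky})=(2e_i-1)x.$$

Thus $\max_af_i(\ell,a)=e_ix$ at every tree node. Also set $f_i(\text{root},j)=\frac{\gamma x_0}2\mathbf 1[j=i]$ and $f_i(\text{sink},\cdot)=0$.

In $M_i$, the next coin equals $1$ with probability $\frac12$ plus a bias. The bias is

- $f_i(\ell,a)/\gamma$ when leaving a leaf;
- $e_i(1-Lx)(1/\gamma-X)/L$ on a neutral step from level $x$;
- zero on all other transitions.

All coin probabilities lie in $[1/4,3/4]$.

We claim that $Q_i(s,a)=\xi+\frac\gamma{2h}+f_i(\ell,a)$ is the optimal Q-function of $M_i$. Its Bellman equation is equivalent to

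$$f_i(\ell,a)/\gamma=\mathbb E\big[\xi'-\tfrac12+\max_{a'}f_i(\ell',a')\ \big|\ s,a\big].$$

This is immediate at the root, the leaves and the sink. At an internal node of either type, the right side equals

$$e_ix(1-Lx)(1/\gamma-X)+e_ix\big((1-Lx)X+Lx/\gamma\big)=e_ix/\gamma,$$

as required. Take $\mathcal Q=\{Q_1,Q_2\}$. The greedy policy $\pi_j$ of $Q_j$ takes action $j$ at the root and the safe action in $A_j$. In particular, neither greedy policy ever executes a risky action.

### Step 3: Data and weights

Let $D_{ij}$ be the law of $(\ell,\xi,a)$ under the occupancy of $\pi_j$ in $M_i$. In setting (III), delete its mass on concealer leaves. Let $\eta=c_0/n$ and

$$D=\tfrac18\sum_{i,j}D_{ij}+\eta\cdot\mathrm{Uniform},$$

with the remaining mass placed at the sink.

To sample from $\mu$, draw $(\ell,\xi,a)\sim D$. At an internal node, also draw a uniform index, and draw the type from the *tilted* law $\lambda(\rho)\bar\rho$. This $\mu$ is fully supported and is the same in both MDPs.

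Let $\mathcal W$ consist of the four functions $w_{ij}=m_\ell D_{ij}/D\le8K$, where $m_\ell=\mathbb E_\lambda\rho$ at internal nodes and $m_\ell=1$ elsewhere. In $M_i$, at internal nodes,

$$w_{\pi_j}=\frac{D_{ij}}{D\bar\rho},\qquad\text{so}\qquad w_{ij}=\rho\,w_{\pi_j}\in[w_{\pi_j},Kw_{\pi_j}].$$

At all other nodes $w_{ij}=w_{\pi_j}$, apart from the deleted leaves. Hence $\varepsilon_K=0$ in settings (I) and (II). In setting (III), $\varepsilon_K$ is at most the occupancy of the concealer leaves. By (11), this is at most $Cx_0^p\le\varepsilon$.

### Step 4: The two MDPs are hard to distinguish

Consider first the *reduced transition* $(\ell,\xi,a,\ell',\xi')$. Whether a step is neutral is independent of the type. By (10), the coin bias on a neutral step therefore averages to zero under the tilted law.

So the laws of a reduced transition in $M_1$ and $M_2$ differ only at concealer leaves and risky actions. There the conditional KL divergence is $O(x^2)$. Risky actions have total mass at most $\eta$. Using (11) in setting (II), the divergence per sample is

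$$O(\eta+x_0^2)\ \text{ in (I)},\qquad O(\eta+x_0^p)\ \text{ in (II)},\qquad O(\eta)\ \text{ in (III)}.$$

For small $c_0$, Pinsker's inequality shows that the laws of the $n$ reduced transitions are within total variation distance $1/4$.

We now hide the types. At each internal node, rename the pairs $(\rho,k)$ by a bijection onto $[2N]$. Each choice of $i$ and of the bijections defines an instance, and $\mathcal Q,\mathcal W,R,d_0$ are the same in all of them. Draw the bijections independently and uniformly.

Attach dummy indices to states that have none, so that the dataset involves $2n$ uniform indices, independent of each other and of the reduced transitions and types. With $N=8n^2$, they are all distinct with probability at least $3/4$. Given this event and the reduced transitions, the names observed at each node form a uniformly random tuple of distinct elements, regardless of $i$. The laws of $\mathcal D$ under $i=1$ and $i=2$, averaged over the bijections, are therefore within total variation distance $1/2$.

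### Step 5: No policy is good in both

By (1), the loss of $\pi$ in $M_i$ is at least $\Gamma_i(\pi)$, the expected discounted sum of $V_{Q_i}-Q_i$ collected at amplifier leaves. This quantity depends on $\pi$ only through its choices at the root and at those leaves, so it does not depend on the bijections.

At a leaf of $A_j$ with level $x$, the safe action has gap $x$ in $M_{3-j}$, and the risky action has gap $x$ in $M_j$. The leaf is reached with the same probability in both MDPs, and each coin value has conditional probability at least $1/4$ in both. Summing over leaves, coin values and root actions, and applying (11) to the amplifier,

$$\Gamma_1(\pi)+\Gamma_2(\pi)\ge\frac\gamma4\,\mathbb E[\gamma^Tx_T]\ge2c'x_0^{1/p}.$$

The events $\{\Gamma_i(\widehat\pi)<c'x_0^{1/p}\}$ for $i=1,2$ are thus disjoint. By Step 4, their probabilities under the respective laws sum to at most $3/2$. So for some $i$ and some choice of bijections, the loss is at least $c'x_0^{1/p}$ with probability at least $1/4$.

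For estimation, keep only the tree $C_1$, let both root actions lead to it, and set $f_i(\text{root},\cdot)=\gamma e_ix_0$. Steps 2–4 apply unchanged. The two optimal returns now differ by $2\gamma x_0$, and the same testing argument forces an error of at least $\gamma x_0$. ∎

## C An Example Where MABO Fails (Proposition 6)

We again use rewards in $[0,1]$ and rescale by $h$ at the end. The initial state $s_0$ has reward $0$. Action 1 leads to an absorbing state with reward $1/3$. Action 2 leads to a uniform draw from $\{y,z\}$, and the state is redrawn uniformly from this pair at every later step. Let $R(y)=1/2$ and $R(z)=0$, and let $\mu$ be uniform. Action 1 is optimal, and action 2 loses $\gamma/(12h)$.

Let $\mathcal Q=\{Q^\star,Q\}$, where $Q$ agrees with $Q^\star$ except that

$$Q(y,\cdot)=\frac1h,\qquad Q(z,\cdot)=0,\qquad Q(s_0,2)=\frac\gamma{2h}.$$

Then $\pi_Q$ takes action 2. The Bellman error $Q-\mathcal TQ$ equals $1/(2h)$ at $y$, equals $-\gamma/(2h)$ at $z$, and vanishes elsewhere.

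Let $\mathcal W=\{w_{\pi^\star},w\}$, where $w$ is $w_{\pi_Q}$ multiplied by $1/\gamma$ at $z$. Then $\varepsilon_{1/\gamma}=0$. Since $y$ and $z$ have equal occupancy, $\mathcal L_\mu(Q,w)=0$.

Both candidates have empirical loss exactly zero against $w_{\pi^\star}$. So MABO selects $Q$ whenever $|\mathcal L_{\mathcal D}(Q,w)|<|\mathcal L_{\mathcal D}(Q^\star,w)|$. The summands of these two averages have mean zero. They are linearly independent, because the summand for $Q^\star$ is nonzero with conditional mean zero given $(s,a)$, while the summand for $Q$ has nonzero conditional mean. By the central limit theorem, the scaled pair converges to a nondegenerate centered Gaussian. The probability of selecting $Q$ therefore has a positive limit. ∎
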